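# Generalized Mixed Variational-like Inequalities with Simplicially Hemicontinuous Multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ceng, Ansari and Yao studied generalized mixed variational-like inequalities for a composite multifunction $T(x)=H(x,V(x))$ that is hemicontinuous in the Hausdorff metric. We replace this hypothesis by a weaker one, called simplicial hemicontinuity. We prove solvability on compact convex sets, and on weak\* closed convex sets under coercivity, for relaxed pseudomonotone data that are separately semicontinuous and convex in the test variable, with a lower semicontinuous relaxation term. Relaxed quasimonotonicity suffices under joint semicontinuity over polytopes. For compact values and zero relaxation, the new condition is also necessary for solvability with all such data, if these may depend on the base point of the multiplier. When the relaxation term is $o(t)$ uniformly on polytopes, the condition holds if $V$ and $H$ have compact acyclic values and are upper semicontinuous over polytopes. If the values of $T$ have dimension at most $m$, polytopes with $m+2$ vertices suffice, and this number is sharp.

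**Key words:** *generalized mixed variational-like inequalities, composite multifunctions, acyclic values, Minty lemma, simplicial hemicontinuity, coercivity*

**Mathematics Subject Classification:** *49J40, 47J20, 47H04, 47H05*

## 1 Introduction

Existence proofs for variational inequalities of monotone type usually have two steps. One first solves the associated Minty inequality, and then returns to the original problem by a continuity argument. For a multifunction the second step is delicate, because a single multiplier $\hat\xi\in T(\hat x)$ must work for all test points.

The first step is available under weak assumptions. Chen [5] treated semimonotone operators, and Kassay and Kolumbán [15] semi-pseudomonotone ones. Fang and Huang [12] and Bai, Zhou and Ni [2] considered relaxed $\eta$–$\alpha$ monotone and pseudomonotone mappings. Aussel and Hadjisavvas [1] treated quasimonotone multifunctions, and Costea, Ion and Lupu [6] relaxed $\eta$–$\alpha$ quasimonotone ones.

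For the second step, the results known to us use one of two methods. The first is a minimax theorem, which requires convex values and concave dependence on the multiplier; see [1, 16]. The second is a continuity condition of lower type, such as hemicontinuity in the Hausdorff metric; see [14, 21]. Ceng, Ansari and Yao [3] used the second method for the inequality
$$\langle A(g(\hat x),\hat\xi),\eta(y,\hat x)\rangle+f(y)-f(\hat x)\ge 0\quad\forall y\in K,\qquad \hat\xi\in H(\hat x,V(\hat x)).\tag{1.1}$$
Here the minimax method is unavailable, since $A$ is nonlinear and the composite values need not be convex. Their hypothesis, however, already excludes the subdifferential of $|x|$.

Contractible values are classical in finite dimensions [11, 19], and acyclic values are standard in KKM theory [4, 17]. A direct application of that theory to (1.1) needs joint upper semicontinuity in $(x,\xi)$ over the whole compact set. For weak topologies this generally fails, even for $\langle\xi,y-x\rangle$.

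This paper identifies a continuity condition suited to the second step (Definition 2.5) and proves the following.

1. The existence theorem of [3] holds with this condition in place of Hausdorff hemicontinuity, provided $\alpha$ is lower semicontinuous. Its assumptions of weak upper semicontinuity, compact values and locally complete semicontinuity can be deleted. A further acyclic-valued parameter, subject to no monotonicity, is allowed. Under joint semicontinuity over polytopes, quasimonotonicity suffices (Theorems 2.8 and 3.1).
2. For $\alpha=0$ and compact values, the condition is necessary as well as sufficient for solvability with all data in the class of Theorem 2.10.
3. If $\alpha(tz)\ge -o(t)$ uniformly on polytopes, the condition holds for composites with compact acyclic values that are upper semicontinuous over polytopes with $\dim T(x)+2$ vertices (Theorem 2.6). This number cannot be lowered (Example 3.4).

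For monotone operators on an open convex set, the new condition is equivalent to maximality, whereas Hausdorff hemicontinuity forces single values (Corollary 3.3). Lower semicontinuity of $\alpha$ is assumed in [3, Theorem 2.10] but omitted in [3, Theorem 2.9]. Example 3.6 shows that the latter theorem is false without it.

We write $2^W$ for the family of nonempty subsets of $W$, and $\Delta_n=\{\lambda\in\mathbb R^n_+:\sum_i\lambda_i=1\}$. A polytope is the convex hull of a finite set, and $\dim$ is covering dimension. We abbreviate upper and lower semicontinuous to usc and lsc. All spaces are Hausdorff.

## 2 Generalized Mixed Variational-like Inequalities in Topological Vector Spaces

Let $K$ be a nonempty convex subset of a real topological vector space $E$, and let $W$ and $Z$ be topological spaces. We are given multifunctions $T:K\to2^W$ and $G:K\to2^Z$, a function $\alpha:E\to\mathbb R$, and a proper convex function $f:K\to\mathbb R\cup\{+\infty\}$ with domain $D$. We are also given $\varphi:K\times Z\times W\times K\to\mathbb R$, and we always assume:

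**(A)** each function $\varphi(x,\zeta,\xi,\cdot)$ is convex and vanishes at $x$, and each function $\varphi(x,\zeta,\cdot,y)$ is usc on $W$.

For $x,y\in D$ put $\Phi(x,\zeta,\xi,y)=\varphi(x,\zeta,\xi,y)+f(y)-f(x)$. Our problem is
$$\text{(GMVLIP)}\quad\begin{cases}\text{Find }\hat x\in D,\ \hat\zeta\in G(\hat x)\text{ and }\hat\xi\in T(\hat x)\text{ such that}\\ \Phi(\hat x,\hat\zeta,\hat\xi,y)\ge0\quad\forall y\in D.\end{cases}$$
Problem (1.1) is the case where $Z$ is a point, $T(x)=H(x,V(x))$ and $\varphi=\langle A(g(x),\xi),\eta(y,x)\rangle$. We omit $\zeta$ from the notation when it is fixed.

A nonempty compact space is *acyclic* if its reduced rational Čech cohomology vanishes. Compact contractible sets, in particular compact convex sets, are acyclic. A *Vietoris map* is a continuous surjection between compact spaces whose fibres are acyclic. We need three known facts.

**Lemma 2.1 (Vietoris–Begle theorem [20, Section 6.9]).** *A Vietoris map induces isomorphisms in rational Čech cohomology. Consequently, a composite of Vietoris maps is a Vietoris map.*

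**Lemma 2.2 (Eilenberg–Montgomery coincidence theorem [8]).** *Let $Q$ be a compact contractible polyhedron, $p:\Gamma\to Q$ a Vietoris map, and $q:\Gamma\to Q$ continuous. Then $p(\omega)=q(\omega)$ for some $\omega\in\Gamma$.*

*Proof.* We recall the argument, since $\Gamma$ need not be metrizable. Place $Q$ in the interior of a closed ball $B\subset\mathbb R^\ell$ with $\ell\ge2$. As $Q$ is an absolute retract, there is a retraction $r:B\to Q$. Let $\Gamma'=\{(b,\omega)\in B\times\Gamma:r(b)=p(\omega)\}$. The projection $p':\Gamma'\to B$ is a Vietoris map.

If $p$ and $q$ have no coincidence, then $b\ne q(\omega)$ on $\Gamma'$. Following the ray from $q(\omega)$ through $b$ gives a continuous map $\Gamma'\to\partial B$ that equals $p'$ on $\Gamma_0=p'^{-1}(\partial B)$. Hence the isomorphism $\check H^{\ell-1}(\partial B)\to\check H^{\ell-1}(\Gamma_0)$ factors through $\check H^{\ell-1}(\Gamma')=0$, which is impossible. □

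**Lemma 2.3 ([9, Section 7.1]).** *Let $C$ be a closed subset of a compact space, with $\dim C\le m$, and let open sets $U_1,\dots,U_n$ cover $C$. Then there are open sets $O_i\subset U_i$ covering $C$ such that no point lies in more than $m+1$ of them.*

This is obtained by shrinking the cover to a closed cover of $C$ of that multiplicity and then taking an open swelling.

For $x,y\in D$ define
$$\Phi'(x,\zeta,\xi,y)=\lim_{s\to0^+}\frac{\Phi(x,\zeta,\xi,x+s(y-x))}{s}\in[-\infty,+\infty).$$
The quotients are nondecreasing in $s$ and convex in $y$. Thus $\Phi'\le\Phi$, and
$$\Phi'(x,\zeta,\xi,x)=0,\qquad \Phi'\Big(x,\zeta,\xi,\sum_j\mu_ju_j\Big)\le\sum_j\mu_j\Phi'(x,\zeta,\xi,u_j)\tag{2.1}$$
for every convex combination of points $u_j\in D$ with positive weights.

**Definition 2.4.** $T$ is *relaxed $\alpha$-pseudomonotone* with respect to $\Phi$ if, for all $x,y\in D$, $\zeta\in Z$, $\xi\in T(x)$ and $\xi'\in T(y)$,
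$$\Phi'(x,\zeta,\xi,y)\ge0\ \Longrightarrow\ \Phi(x,\zeta,\xi',y)\ge\alpha(y-x).$$
It is *relaxed $\alpha$-quasimonotone* if the conclusion is required only when $\Phi'(x,\zeta,\xi,y)>0$.

Since $\Phi'\le\Phi$, these properties follow from the usual ones, which have $\Phi$ in the premise. Taken literally, [3, Definition 2.5] concerns only solutions on all of $K$, and is vacuous if there are none. The proofs in [3] apply it on every polytope in $K$, and we read it in that way. Applied on segments, it yields the pseudomonotonicity of Definition 2.4.

**Definition 2.5.** $T$ is *$\alpha$-simplicially hemicontinuous* at $x\in K$ if there is a nonempty compact set $C\subset T(x)$ with the following property. Given $y_1,\dots,y_n\in K$, open sets $U_1,\dots,U_n\subset W$ covering $C$, and $\delta\in(0,1)$, there exist
$$t\in(0,\delta),\qquad\lambda\in\Delta_n,\qquad\xi\in T(v),\quad\text{where }v=x+t\sum_i\lambda_i(y_i-x),$$
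such that
$$\sum_{i:\ \xi\notin U_i}\lambda_i<\delta\qquad\text{and}\qquad\alpha(v-x)>-\delta t.\tag{2.2}$$
When $\alpha=0$ we say that $T$ is *simplicially hemicontinuous* at $x$.

This is a local, approximate analogue of the KKM property of [4, 17]. It does not involve $\varphi$ or $f$, and it passes to convex subsets of $K$ containing $x$.

For sufficient conditions we use two hypotheses on $\alpha$:

- **(α1)** $\limsup_{t\to0^+}\alpha(tz)/t\ge0$ for every $z\in E$;
- **(α2)** $\liminf_{t\to0^+}\inf_{z\in P}\alpha(tz)/t\ge0$ for every polytope $P\subset E$.

Condition (α1) holds throughout [3]. Condition (α2) holds if $\alpha\ge0$, and also if $\alpha$ is lsc and positively homogeneous of degree greater than one, as in [2, 12].

Let $V:K\to2^S$, with $S$ a topological space, and let $H$ be a multifunction from the graph of $V$ into $W$. We call $(H,V)$ *usc over* $P\subset K$ if $V|_P$ is usc and the restriction of $H$ to the graph of $V|_P$ is usc.

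**Theorem 2.6.** *Each of the following conditions implies that $T$ is $\alpha$-simplicially hemicontinuous at $x\in K$.*

(a) *Condition (α1) holds, and there is $\xi_0\in T(x)$ such that, for every $y\in K$, every neighbourhood of $\xi_0$ meets $T(x+t(y-x))$ for all small $t>0$. One can then take $C=\{\xi_0\}$.*

(b) *Condition (α2) holds, and $T=H(\cdot,V(\cdot))$, where $V$ and $H$ have compact acyclic values. For some $m\in\{0,1,\dots,\infty\}$, the pair $(H,V)$ is usc over every polytope $\operatorname{co}\{x,u_0,\dots,u_k\}\subset K$ with $k\le m$, and $\dim T(x)\le m$. One can then take $C=T(x)$.*

*Proof.* Let $y_i$, $U_i$ and $\delta$ be given.

(a) Choose $i$ with $\xi_0\in U_i$, and let $\lambda$ be the $i$th vertex of $\Delta_n$. For all small $t$ the set $T(v)$ meets $U_i$. By (α1), some such $t<\delta$ satisfies $\alpha(v-x)>-\delta t$.

(b) Let $N$ consist of the points of $\Delta_n$ with at most $m+1$ nonzero coordinates. Put
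$$Q=\{s\lambda:0\le s\le1,\ \lambda\in N\},\qquad \sigma_t(\mu)=x+t\sum_i\mu_i(y_i-x)\quad(\mu\in Q,\ 0<t\le1).$$
The cone $Q$ is a compact contractible polyhedron. The set $L=\sigma_1(Q)$ contains every $\sigma_t(Q)$ and is a finite union of polytopes of the kind allowed in (b).

Upper semicontinuity passes to finite unions of closed sets, so $(H,V)$ is usc over $L$. Therefore $T|_L$ is usc with compact values, and $T(L)$ is compact. Lemma 2.3 gives relatively open sets $O_i\subset U_i\cap T(L)$ that cover $T(x)$, with no point in more than $m+1$ of them. (For $m=\infty$ take $O_i=U_i\cap T(L)$.)

By upper semicontinuity at $x$ and (α2), we can fix $t\in(0,\delta)$ such that
$$T(\sigma_t(Q))\subset\bigcup_iO_i,\qquad \alpha(\sigma_t(\lambda)-x)>-\delta t\quad\forall\lambda\in N.$$
Let $\beta=(\beta_1,\dots,\beta_n)$ be a partition of unity on the compact set $T(\sigma_t(Q))$, subordinate to the $O_i$. It takes its values in $N$. Consider the compact space
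$$\Gamma=\{(\mu,z,\xi):\mu\in Q,\ z\in V(\sigma_t(\mu)),\ \xi\in H(\sigma_t(\mu),z)\}.$$
The projections $(\mu,z,\xi)\mapsto(\mu,z)\mapsto\mu$ are Vietoris maps onto the graph of $V\circ\sigma_t$ and onto $Q$. By Lemma 2.1 their composite $p:\Gamma\to Q$ is a Vietoris map.

Apply Lemma 2.2 with $q(\mu,z,\xi)=\beta(\xi)$. We obtain $\lambda\in N$ and $\xi\in T(\sigma_t(\lambda))$ with $\lambda=\beta(\xi)$. Thus $\lambda_i=0$ whenever $\xi\notin U_i$, and (2.2) holds. □

For single-valued $T$, the case $m=0$ of (b) is ordinary hemicontinuity. We next prove the Minty lemma.

**Theorem 2.7.** *Fix $\zeta\in Z$. Let $T$ be $\alpha$-simplicially hemicontinuous at $\bar x\in D$, with associated compact set $C$. Consider the statements:*

(i) *there is $\bar\xi\in T(\bar x)$ such that $\Phi(\bar x,\bar\xi,y)\ge0$ for all $y\in D$;*

(ii) *$\Phi(\bar x,\xi,y)\ge\alpha(y-\bar x)$ for all $y\in D$ and $\xi\in T(y)$.*

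*Then (ii) implies (i), with $\bar\xi\in C$. If $T$ is relaxed $\alpha$-pseudomonotone, the two statements are equivalent.*

*Proof.* Statement (i) gives $\Phi'(\bar x,\bar\xi,y)\ge0$ for all $y\in D$, so it implies (ii) under pseudomonotonicity.

Assume (ii), and suppose that no $\bar\xi\in C$ satisfies (i). The open sets $\{\xi:\Phi(\bar x,\xi,y)<-1/k\}$, for $y\in D$ and $k\ge1$, then cover $C$. By compactness and (A), there are $y_1,\dots,y_n\in D$ and $\varepsilon,M>0$ such that
$$\min_i\Phi(\bar x,\xi,y_i)<-\varepsilon,\qquad\max_j\Phi(\bar x,\xi,y_j)<M\qquad\forall\xi\in C.\tag{2.3}$$
Hence $C$ is covered by the open sets
$$U_i=\{\xi\in W:\Phi(\bar x,\xi,y_i)<-\varepsilon,\ \max_j\Phi(\bar x,\xi,y_j)<M\}.$$
Choose $\delta\in(0,1)$ with $-\varepsilon(1-\delta)+M\delta<-\delta$. Take $t,\lambda,v,\xi$ from Definition 2.5, and set $y=\sum_i\lambda_iy_i$.

By (2.2), $\xi$ lies in at least one $U_i$, so $\Phi(\bar x,\xi,y_j)<M$ for all $j$. Convexity and (2.2) give
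$$\Phi(\bar x,\xi,y)\le-\varepsilon(1-\delta)+M\delta<-\delta.\tag{2.4}$$
Since $v=(1-t)\bar x+ty\in D$, it follows that
$$\Phi(\bar x,\xi,v)\le t\,\Phi(\bar x,\xi,y)<-\delta t<\alpha(v-\bar x).$$
As $\xi\in T(v)$, this contradicts (ii). □

The main existence theorem follows. The division into two cases in its proof adapts an idea of Aussel and Hadjisavvas [1].

**Theorem 2.8.** *Let $K$ be compact and convex, and assume (A) and the following:*

(i) *$\varphi(\cdot,\cdot,\xi,y)$ is usc on $K\times Z$ for all $\xi\in W$ and $y\in K$;*

(ii) *$f$ and $\alpha$ are lsc;*

(iii) *$G$ is usc with compact acyclic values;*

(iv) *$T$ is $\alpha$-simplicially hemicontinuous at every point of $D$.*

*Assume also one of the following conditions:*

**(P)** *$T$ is relaxed $\alpha$-pseudomonotone;*

**(Q)** *$T$ is relaxed $\alpha$-quasimonotone, and $\varphi(\cdot,\zeta,\cdot,y)$ is usc on $P\times W$ for every polytope $P\subset D$, every $y\in P$ and every $\zeta\in Z$.*

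*Then GMVLIP has a solution.*

*Proof.* The graph $\mathcal G$ of $G$ is compact. For $y\in D$ let
$$O(y)=\{(x,\zeta)\in K\times Z:\ \varphi(x,\zeta,\xi,y)+f(y)<f(x)+\alpha(y-x)\text{ for some }\xi\in T(y)\}.$$
By (i) and (ii), these sets are open.

*Case 1: some $(\bar x,\bar\zeta)\in\mathcal G$ lies in no $O(y)$.* Then $f(\bar x)<+\infty$, and statement (ii) of Theorem 2.7 holds for $\bar x$ and $\bar\zeta$. That theorem gives a solution.

*Case 2: the sets $O(y)$ cover $\mathcal G$.* Take a finite subcover $O(u_1),\dots,O(u_k)$ and a subordinate partition of unity $\beta:\mathcal G\to\Delta_k$. Apply Lemma 2.2 to
$$\Gamma=\Big\{(\mu,\zeta):\mu\in\Delta_k,\ \zeta\in G\Big(\sum_j\mu_ju_j\Big)\Big\},\qquad p(\mu,\zeta)=\mu,\qquad q(\mu,\zeta)=\beta\Big(\sum_j\mu_ju_j,\zeta\Big).$$
After discarding the indices of weight zero, we obtain $\bar x=\sum_j\mu_ju_j\in D$ and $\bar\zeta\in G(\bar x)$ such that $\mu_j>0$ and $(\bar x,\bar\zeta)\in O(u_j)$ for every $j$. From now on $\bar\zeta$ is fixed.

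Under (P), every $\xi\in T(\bar x)$ satisfies $\Phi'(\bar x,\xi,u_j)<0$ for all $j$. This contradicts (2.1), so Case 2 does not occur.

Under (Q), choose a neighbourhood $\Omega$ of $\bar x$ in $K$ with $\Omega\times\{\bar\zeta\}\subset\bigcap_jO(u_j)$. Quasimonotonicity gives $\Phi'(x,\xi,u_j)\le0$ for all $j$, $x\in\Omega\cap D$ and $\xi\in T(x)$. By (2.1),
$$\Phi'(x,\xi,\bar x)\le0\qquad\forall x\in\Omega\cap D,\ \xi\in T(x).\tag{2.5}$$

Let $C\subset T(\bar x)$ be the compact set given by (iv). Suppose that $(\bar x,\bar\zeta,\xi)$ is a solution for no $\xi\in C$. Choose $y_i,\varepsilon,M$ as in (2.3), and put $P=\operatorname{co}\{\bar x,y_1,\dots,y_n\}$.

The functions $\Phi(\cdot,\cdot,y_i)$ are usc on $P\times W$. Cover $\{\bar x\}\times C$ by finitely many product neighbourhoods on which the inequalities (2.3) persist, the first for a fixed index. This gives open sets $U_1,\dots,U_n$ covering $C$ and a neighbourhood $\Omega'\subset\Omega$ of $\bar x$ in $P$ such that
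$$\Phi(x,\xi,y_i)<-\varepsilon,\qquad\max_j\Phi(x,\xi,y_j)<M\qquad\forall(x,\xi)\in\Omega'\times U_i.$$

Take $\delta\in(0,1)$ so small that $-\varepsilon(1-\delta)+M\delta<0$ and $\bar x+t(P-\bar x)\subset\Omega'$ for $0<t<\delta$. Definition 2.5 provides $y=\sum_i\lambda_iy_i$, a point $v=(1-t)\bar x+ty\in\Omega'$, and $\xi\in T(v)$. As in (2.4), we have $\Phi(v,\xi,y)<0$. Now (2.1) and (2.5) give
$$0=\Phi'(v,\xi,v)\le(1-t)\Phi'(v,\xi,\bar x)+t\,\Phi(v,\xi,y)<0,$$
a contradiction. Hence $(\bar x,\bar\zeta,\xi)$ is a solution for some $\xi\in C$. □

**Remark 2.9.** Different points may satisfy different parts of Theorem 2.6. The classical convex case also fits this proof. Suppose that $T(\bar x)$ is a compact convex subset of a topological vector space and that $\varphi$ is concave in $\xi$. Fan's minimax theorem [10] then allows $n=1$ in (2.3), with $C=T(\bar x)$. At such points, (iv) may therefore be replaced by (α1) and upper semicontinuity along segments. The sign-continuity condition used for convex values in [1] is of a different kind, and we do not claim to include it.

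We now show that hypothesis (iv) is optimal when $\alpha=0$. In (1.1) the data depend on $z\in V(x)$ through $H(x,z)$, and hence also on the base point $x$. Accordingly, we take $H(x,z)=\{(x,z)\}$ and let $\varphi$ vary.

**Theorem 2.10.** *Let $S$ be completely regular, let $V:K\to2^S$ have compact values, and put $T(x)=\{x\}\times V(x)$. Let $f=0$ and $\alpha=0$, and let $Z$ be a point. The following are equivalent:*

(i) *$V$ is simplicially hemicontinuous at every point of $K$;*

(ii) *GMVLIP has a solution on every nonempty compact convex set $K'\subset K$, with $W=K'\times S$, for every $\varphi$ that satisfies (A), (P) and condition (i) of Theorem 2.8 on $K'$.*

*Proof.* Assume (i), and let $x\in K'$. If open sets $U_i$ cover $\{x\}\times V(x)$, there are a neighbourhood $\Omega$ of $x$ and open sets $U_i'$ covering $V(x)$ such that $\Omega\times U_i'\subset U_i$. Apply Definition 2.5 to $V$ and the $U_i'$, decreasing $\delta$ so that $v\in\Omega$. This shows that $T$ is simplicially hemicontinuous at $x$, and Theorem 2.8 gives (ii).

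Now suppose that (i) fails at some point, which we translate to $0$. Then there are $y_1,\dots,y_n\in K$, open sets $U_i$ covering $V(0)$, and $\delta\in(0,1)$ such that
$$\sum_{i:\ z\notin U_i}\lambda_i\ge\delta\qquad\text{whenever }0<t<\delta,\ \lambda\in\Delta_n,\ z\in V\Big(t\sum_i\lambda_iy_i\Big).\tag{2.6}$$

*Construction of $\varphi$.* Put $\kappa=\delta/2$. Choose compact sets $F_i\subset U_i$ with union $V(0)$. Choose continuous functions $c_i:S\to[-\kappa,1]$ equal to $-\kappa$ on $F_i$ and to $1$ outside $U_i$. Let $P=\operatorname{co}\{0,\kappa y_1,\dots,\kappa y_n\}\subset K$, and for $v\in P$ define
$$\Lambda(v)=\Big\{\mu\in\mathbb R^n_+:\sum_i\mu_i\le\kappa,\ \sum_i\mu_iy_i=v\Big\},$$
$$\gamma(v)=\min_{\mu\in\Lambda(v)}\sum_i\mu_i,\qquad\psi(z,v)=\min_{\mu\in\Lambda(v)}\sum_ic_i(z)\mu_i.$$
The functions $\gamma$ and $\psi(z,\cdot)$ are convex with polyhedral epigraphs, so they are continuous on $P$. Also $\gamma(0)=0$, and $\gamma>0$ elsewhere. The map $z\mapsto\psi(z,\cdot)$ is norm continuous into $C(P)$, because
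$$|\psi(z,v)-\psi(z',v)|\le\kappa\max_i|c_i(z)-c_i(z')|.$$

We claim that
$$\psi(z,v)\le\gamma(v)\quad\forall z\in S,\qquad\qquad\psi(z,v)\ge\kappa\gamma(v)\quad\forall z\in V(v).\tag{2.7}$$
The first inequality follows from $c_i\le1$. For the second, let $\mu\in\Lambda(v)$ and $t=\sum_i\mu_i$. If $t>0$, then (2.6) gives $\sum_ic_i(z)\mu_i\ge\delta t-\kappa t=\kappa t\ge\kappa\gamma(v)$. The case $t=0$ is trivial.

Choose a continuous function $\chi:[0,\infty]\to[0,1]$ with $\chi(0)=\chi(\infty)=1$ and $\chi=0$ on $[\kappa,1]$. On $P\times P$ put $\theta(x,w)=\chi(\gamma(x)/\gamma(w))$, with $\theta(0,0)=1$. Then $\theta=1$ when $x=0$ or $w=0$, and $\theta$ is separately continuous. For $\xi=(w,z)\in P\times S$ define
$$a(x,\xi)=\theta(x,w)\psi(z,\cdot)+(1-\theta(x,w))\gamma\in C(P),\qquad \varphi(x,\xi,y)=a(x,\xi)(y)-a(x,\xi)(x).$$
The map $a$ is norm continuous in each of $x$ and $\xi$, and its values are convex functions. Thus (A) and condition (i) of Theorem 2.8 hold on $P$.

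*Verification of (P).* Let $\xi\in T(x)$ and $\xi'=(y,z)\in T(y)$, and suppose that $\varphi(x,\xi,y)\ge0$. If $x=0$, then (2.7) gives
$$\varphi(0,\xi',y)=\psi(z,y)-\psi(z,0)\ge\kappa\gamma(y)\ge0.$$
If $x\ne0$, then $\theta(x,x)=0$, so the premise reads $\gamma(y)\ge\gamma(x)>0$. Either $\gamma(x)\ge\kappa\gamma(y)$, in which case $\theta(x,y)=0$, or else
$$\psi(z,y)-\psi(z,x)\ge\kappa\gamma(y)-\gamma(x)>0.$$
In both cases $\varphi(x,\xi',y)\ge0$.

*There is no solution on $P$.* If $x\ne0$ and $\xi\in T(x)$, then $\varphi(x,\xi,0)=-\gamma(x)<0$. If $\xi=(0,z)\in T(0)$, choose $i$ with $z\in F_i$. By (2.7) we have $\psi(z,0)=0$, so
$$\varphi(0,\xi,\kappa y_i)=\psi(z,\kappa y_i)\le-\kappa^2<0.$$
Thus (ii) fails. □

**Remark 2.11.** The unsolvable problem just constructed is variational-like, with a kernel taking values in an auxiliary space. Indeed, $\varphi=\langle a(x,\xi),\eta(y,x)\rangle$, where $\eta(y,x)\in C(P)^*$ is the difference of the evaluations at $y$ and at $x$.

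## 3 Generalized Mixed Variational-like Inequalities in Reflexive and Nonreflexive Banach Spaces

Let $Y$ be a real Banach space, and give $E=Y^*$ the weak\* topology. Taking $Y=X^*$ covers both settings of [3], namely a reflexive space $X$ and a bidual $X^{**}$. Given $A:K\times Z\times W\to Y$ and $\eta:K\times K\to Y^*$, we consider GMVLIP with
$$\varphi(x,\zeta,\xi,y)=\langle A(x,\zeta,\xi),\eta(y,x)\rangle.$$

**Theorem 3.1.** *Let $K\subset Y^*$ be nonempty, convex and weak\* closed. Assume the following:*

(i) *each function $\langle A(x,\zeta,\xi),\eta(\cdot,x)\rangle$ is convex and vanishes at $x$;*

(ii) *each map $\eta(y,\cdot)$ is weak\*-to-weak\* continuous;*

(iii) *each map $A(\cdot,\cdot,\xi)$ is continuous into the norm topology of $Y$, and each map $A(x,\zeta,\cdot)$ is continuous into the weak topology of $Y$;*

(iv) *$f$ is proper and convex, and $f$ and $\alpha$ are weak\* lsc;*

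(v) *$G$ is usc with compact acyclic values;*

(vi) *$T$ is $\alpha$-simplicially hemicontinuous at every point of $D$, and (P) or (Q) holds;*

(vii) *there is $r>0$ such that, for all $x\in D$ with $\|x\|>r$, all $\zeta\in G(x)$ and all $\xi\in T(x)$, some $y\in D$ satisfies $\|y\|<\|x\|$ and $\Phi(x,\zeta,\xi,y)\le0$.*

*Then GMVLIP has a solution.*

Condition (vii) is a standard coercivity condition; compare [7]. It is automatic when $K$ is bounded.

*Proof.* Choose $\rho>r$ such that $K_\rho=\{x\in K:\|x\|\le\rho\}$ meets $D$. This set is weak\* compact. By (ii), each set $\eta(y,K_\rho)$ is weak\* compact, hence bounded. Together with (iii), this makes $\varphi(\cdot,\cdot,\xi,y)$ continuous on $K_\rho\times Z$. Assumption (A) follows from (i) and (iii). Theorem 2.8 therefore gives a solution $(\hat x,\hat\zeta,\hat\xi)$ on $K_\rho$.

Write $h=\Phi(\hat x,\hat\zeta,\hat\xi,\cdot)$. There is $y_0\in D$ with $\|y_0\|<\rho$ and $h(y_0)\le0$: take $y_0=\hat x$ if $\|\hat x\|<\rho$, and use (vii) otherwise. For $y\in D$ and small $s>0$, the point $(1-s)y_0+sy$ lies in $K_\rho\cap D$. Hence
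$$0\le h((1-s)y_0+sy)\le s\,h(y),$$
so $h\ge0$ on $D$. □

**Remark 3.2.** We compare Theorem 3.1 with [3]. Take $Y=X^*$, let $W=X^*$ carry its weak\* topology, let $Z$ be a point, and use $A(g(x),\xi)$ as the map $A$. If $\widetilde H$ denotes the Hausdorff metric, then for every $\xi_0\in T(x)$,
$$\operatorname{dist}\big(\xi_0,T(x+t(y-x))\big)\le\widetilde H\big(T(x+t(y-x)),T(x)\big).$$
Hausdorff hemicontinuity means that the right-hand side tends to $0$ as $t\to0^+$. With (α1), it therefore implies condition (a) of Theorem 2.6. The coercivity conditions of [3] give $\Phi(x,\xi,x_0)<0$ for a fixed $x_0$, all $x\in D$ of large norm and all $\xi\in T(x)$, and so imply (vii).

Thus Theorem 3.1 contains [3, Theorem 2.10], and it contains [3, Theorem 2.9] once $\alpha$ is assumed weakly lsc. It uses neither their condition (vii) nor their upper semicontinuity and compactness assumptions on $V$ and $H$.

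It also contains [3, Theorems 3.2 and 3.3] when $K$ is weak\* closed, $f$ and $\alpha$ are weak\* lsc, and $A(\zeta,\cdot)$ is continuous into $\sigma(X^*,X^{**})$. Norm closedness of $K$, as assumed there, is insufficient. For example, $(2^{-n})\in\ell^1$ does not attain its infimum on the unit ball of $c_0\subset\ell^\infty$.

The next result measures the gain for monotone operators. Its last assertion is classical.

**Corollary 3.3.** *Let $\Omega$ be a nonempty open convex subset of a Banach space $X$, and let $T:\Omega\to2^{X^*}$ be monotone. Give $X^*$ the weak\* topology. Then $T$ is simplicially hemicontinuous on $\Omega$ if and only if it is maximal monotone in $\Omega$. If $T$ is Hausdorff hemicontinuous, it is single-valued.*

*Proof.* Let $T$ be simplicially hemicontinuous at $\bar x$, with compact set $C$. Suppose that $\langle\xi-\xi^*,y-\bar x\rangle\ge0$ for all $y\in\Omega$ and $\xi\in T(y)$. Apply Theorem 2.7 with $\varphi=\langle\xi-\xi^*,y-x\rangle$, $f=0$ and $\alpha=0$. It gives $\bar\xi\in C$ with $\langle\bar\xi-\xi^*,y-\bar x\rangle\ge0$ on the open set $\Omega$. Hence $\xi^*=\bar\xi\in C$.

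This proves maximality, and also that $T(\bar x)=C$. In the Hausdorff hemicontinuous case, $C$ can be taken to be a singleton.

Conversely, an operator that is maximal monotone in $\Omega$ has convex weak\* compact values and is norm-to-weak\* usc [18, Chapters 2 and 7]. So Theorem 2.6(b) applies with $m=\infty$, $V=T$ and $H(x,z)=\{z\}$. □

We finish with three examples. In each of them $f=0$, $\eta(y,x)=y-x$, and $Z$ is a point.

**Example 3.4 (the number $m+2$ in Theorem 2.6(b) is sharp).** Let $m\ge1$ and $n=m+1$. Define $F:\mathbb R^n\to\mathbb R^n$ by
$$F(x)=(x_1,\ x_2-x_1^2,\ \dots,\ x_n-x_1^n).$$
Since $F'(0)$ is the identity, there is a closed ball $K$ centred at $0$ on which
$$\langle F(y)-F(x),y-x\rangle\ge\tfrac12|y-x|^2.\tag{3.1}$$
Put $u(x)=F(x)/|F(x)|$ for $x\ne0$.

Let $W$ be the unit sphere, with closed hemispheres $W_\pm=\{\xi\in W:\pm\xi_1\ge0\}$. Define a continuous map $A:W\to W$ by
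$$A(\xi)=e_1\quad\text{on }W_+,\qquad A(\xi)=e_1-2\xi_1\xi\quad\text{on }W_-.$$
Then $A^{-1}(e_1)=W_+$, and every other $w\in W$ has the single preimage $(w-e_1)/|w-e_1|\in W_-$. Set
$$T(x)=A^{-1}(u(x))\quad(x\ne0),\qquad T(0)=W_-,\qquad\varphi(x,\xi,y)=\langle A(\xi),y-x\rangle.$$
Each value of $T$ is a point or a closed hemisphere, so it is compact, contractible and of dimension at most $m$.

Away from $0$, the map $T$ has closed graph and compact range space, so it is usc. The equality $u(x)=e_1$ forces $x=(s,s^2,\dots,s^n)$, and a hyperplane contains only finitely many such points. Hence, on each hyperplane through $0$, we have $T(x)\subset T(0)$ for all $x$ near $0$. It follows that $T$ is usc on every polytope in $K$ with at most $m+1$ vertices.

Condition (P) holds with $\alpha=0$. Indeed, let $y\ne x$. If $x\ne0$ and $\langle u(x),y-x\rangle\ge0$, then (3.1) gives $y\ne0$ and $\langle u(y),y-x\rangle>0$. If $x=0$, then (3.1) gives $\langle u(y),y\rangle>0$ directly.

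Nevertheless there is no solution. For $x\ne0$, the test point $y=0$ gives $-\langle u(x),x\rangle<0$. At the interior point $0$, a solution would require $A(\xi)=0$, which is impossible.

For $m=0$, the same conclusion holds on $[-1,1]$ with $A$ the identity, $T=1$ on $[0,1]$ and $T=-1$ on $[-1,0)$.

**Example 3.5 (acyclicity cannot be omitted in any one degree).** On the unit ball of $\mathbb R^{m+1}$, let $T(x)=\{x/|x|\}$ for $x\ne0$, let $T(0)$ be the unit sphere, and let $A$ be the identity. Then $T$ is monotone and usc with compact values. The only nonzero reduced cohomology of a value occurs in degree $m$. There is no solution, for the same reason as in Example 3.4.

**Example 3.6 (lower semicontinuity of $\alpha$ cannot be omitted).** Unsolvable affine inequalities on Hilbert balls go back to Frasca and Villani [13]. Here is an explicit one. Let $K$ be the closed unit ball of $L^2(0,1)$, let $A$ be the identity, and put
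$$T(x)(s)=-s\,x(s)-\tfrac12(1-s),\qquad\alpha(z)=-\|z\|^2.$$
The map $T$ is Lipschitz and weakly continuous, and $\langle T(y)-T(x),y-x\rangle\ge\alpha(y-x)$. With $V(x)=\{x\}$ and $H(x,z)=\{T(x)\}$, all the stated hypotheses of [3, Theorem 2.9] hold.

A solution would satisfy $T(x)=-\lambda x$ for some $\lambda\ge0$, with $\lambda=0$ if $\|x\|<1$. This means
$$x(s)=\frac{1-s}{2(\lambda-s)}\quad\text{almost everywhere}.$$
For $0\le\lambda<1$ this function is not in $L^2(0,1)$. For $\lambda\ge1$ it has norm at most $1/2$, which forces $\lambda=0$. Hence there is no solution.
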